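# Only Redundant Bits Localize: The Accuracy Exponent of Wideband Localization from Compressed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss recently showed that rate–distortion (RD)-optimal compression can be far from optimal for distributed localization, as measured by the Cramér–Rao lower bound. We ask how much arbitrary encoders can gain when the position is unknown over a whole region and bandwidth is plentiful. The model is line-of-sight, with a periodic Gaussian waveform, a flat signal-to-noise ratio (SNR) $S$, and $M$ sensors that each send $K$ nats.

At every SNR, the location information in the messages is at most $M(M-1)S^2/(1+S)$ times their redundancy, meaning their length in excess of the wideband RD bound. When the bandwidth may grow with $K$, we study the best exponent $E(\eta)$ for which error $e^{-E(\eta)K}$ can be approached while keeping a fraction $\eta$ of the RD-optimal distortion reduction. We show that $E(1)=0$. For identifiable geometries with sensors in general position and every $\eta<1$, the exponent is positive. For these we determine it within a factor $1+S$ when $S\le 1/\ln(M+5)$, and to first order as $M\to\infty$ at every SNR.

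**Index Terms:** Distributed localization, rate–distortion theory, task-oriented compression, ambiguity, converse bounds.

## I. Introduction

A wideband sensor collects far more degrees of freedom than a typical uplink can carry. When several such sensors locate an emitter, each must summarize its waveform without knowing the delays, and the fusion center (FC) must align the summaries. Weiss [1] computed the Cramér–Rao lower bound (CRLB) for this task under the Gaussian RD test channel. He showed that moving the rate to a higher band can lower it by orders of magnitude. Compression guided by Fisher information also appears in [2].

The CRLB describes accuracy once the correct resolution cell is known. Finding that cell is a separate problem, which causes the classical threshold effects of delay estimation [3]. Under compression it can dominate. We will see that, at a fixed bit budget, the bound of [1] tends to zero as the bandwidth grows, while the compressed signals become independent of the position.

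Related work treats the cost of finding a delay in other settings. Extremum encoding [4] resolves a number of delays exponential in the message length, but its decoder holds an uncompressed signal, and its analysis concerns one scheme. Short simultaneous messages suffice for noiseless shifts [5], and a shift can be recovered from a few Fourier coefficients [6].

On the converse side, the dependence between separately compressed signals governs two-sided testing against independence [7], pattern recognition [8], biclustering [9] and the double-sided information bottleneck [10]. The inner and outer bounds in [9] do not meet in general. The standard dimension-free tool, the strong data-processing inequality (e.g., [11]), cannot tell a good reconstruction code from a bad one.

We therefore ask: *How accurately can a source be located from $K$ nats per sensor, over all encoders, and how much reconstruction quality must be given up for it?* We first bound the location information by the redundancy of the encoders, at every SNR (Theorem 1). We then bound the best exponential decay rate of the error from both sides (Theorem 2). The construction quantizes a few random frequencies and needs a mild geometric assumption. The nearly matching converse holds for $S\le1/\ln(M+5)$. All results use the Fourier-series version of the model in [1].

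## II. Problem Formulation

Sensors sit at known points $\mathbf p_1,\dots,\mathbf p_M\in\mathbb R^d$, where $d\ge2$ and $M\ge d+1$. The source position $\mathbf p$ is uniform on a closed ball $\mathcal P$ of radius $R_0$, and $\tau_m(\mathbf p)=\|\mathbf p-\mathbf p_m\|/c$.

We take the waveforms to be periodic on the observation window, which makes exact the independence across frequencies behind the Whittle formula in [1]. For window length $T$ and bandwidth $B$, sensor $m$ observes $\mathbf x_m\in\mathbb C^N$, where $N=\lfloor BT\rfloor$ and
$$
x_m[l]=e^{-\jmath2\pi l\tau_m(\mathbf p)/T}s[l]+n_m[l],\qquad 1\le l\le N. \tag{1}
$$
The variables $s[l]\sim\mathcal{CN}(0,S)$ and $n_m[l]\sim\mathcal{CN}(0,1)$ are independent. The SNR $S$ and the window $T$ stay fixed as $B$ varies. We write $\rho\triangleq S/(1+S)$ and measure information in nats.

Sensor $m$ maps $\mathbf x_m$ to a message $W_m$, possibly with private randomness. The FC computes $\widehat{\mathbf p}$ from $W=(W_1,\dots,W_M)$. In a *$K$-nat code* each message takes at most $e^K$ values, so a link of $R$ bits per second gives $K=RT\ln2$. Our converses need only $I(\mathbf x_m;W_m)\le K$, so they also cover the test channels of [1].

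The law of $(\mathbf x_m,W_m)$ does not depend on $\mathbf p$. We measure reconstruction quality by the normalized reduction in squared error,
$$
g_m\triangleq\frac{\mathbb E\|\mathbb E[\mathbf x_m|W_m]\|^2}{1+S}\le N\big(1-e^{-K/N}\big)\le K. \tag{2}
$$
The first inequality is the Gaussian RD bound, and the second becomes an equality as $N\to\infty$. We accordingly define the *redundancy*
$$
\delta\triangleq K-\frac1M\sum_{m=1}^Mg_m. \tag{3}
$$

For $\eta\in[0,1]$, the *accuracy exponent* $E(\eta)$ is the supremum of all $E>0$ for which there are $K$-nat codes, with $K\to\infty$ and any choice of $N=N(K)$, such that
$$
\liminf\,\min_m\frac{g_m}K\ge\eta,\qquad \mathbb P\big(\|\widehat{\mathbf p}-\mathbf p\|>e^{-EK}\big)\to0. \tag{4}
$$
If there is no such $E$, we set $E(\eta)=0$. Thus $\eta=0$ places no demand on reconstruction. For $N\gg K$, the choice $\eta=1$ asks for first-order RD optimality.

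The following assumption is used only for achievability.

**(G)** Any $d$ sensors are affinely independent, and no sensor lies in $\mathcal P$. On $\mathcal P$, the delay differences $\tau_m-\tau_{m'}$ determine $\mathbf p$ and have magnitude less than $T/4$.

## III. A Redundancy Bound for Arbitrary Encoders

**Theorem 1 (Only redundant bits localize).** *For every $S>0$, every $N$, every geometry and all encoders with $I(\mathbf x_m;W_m)\le K$,*
$$
I(\mathbf p;W)\le M\rho\,\min\{K,\ (M-1)S\,\delta\}. \tag{5}
$$

*Proof:* See Appendix A. ∎

Fano's inequality turns this into an accuracy limit. If $\|\widehat{\mathbf p}-\mathbf p\|\le\varepsilon<R_0$ with probability at least $1-P_e$, then
$$
(1-P_e)\,d\ln(R_0/\varepsilon)-\ln2\le I(\mathbf p;W). \tag{6}
$$
Hence
$$
dE(\eta)\le M\rho\min\{1,\ (M-1)S(1-\eta)\}, \tag{7}
$$
and in particular $E(1)=0$.

There is also a consequence at finite bandwidth. Suppose every encoder is within $\zeta$ of the RD bound, that is, $g_m\ge N(1-e^{-K/N})-\zeta$. Then $\delta\le K^2/(2N)+\zeta$, so
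$$
I(\mathbf p;W)\le\binom M2S\rho\left(\frac{K^2}N+2\zeta\right). \tag{8}
$$
If $\zeta=o(\ln N)$, reaching the resolution $\varepsilon\asymp c/B$ therefore takes $K=\Omega(\sqrt{N\ln N})$ nats. We will see that $O(\ln N)$ nats suffice without this constraint.

*Remark 1:* The RD test channel has $\zeta=0$. For fixed $K$ and $T$ and a flat spectrum, the leading term of the CRLB in [1] behaves as
$$
\frac{3T}{8\pi^2M\rho^2K^2B}\,\mathbf G^{-1}(\mathbf p)\qquad(B\to\infty),
$$
where $\mathbf G$ is the geometry matrix defined there. This tends to zero, yet by (8) so does $I(\mathbf p;W)$. The band-selective scheme of [1] has the same defect, since (8) applies to it with the width and SNR of the selected band.

## IV. The Accuracy Exponent

### A. Nearly matching bounds

For $b\in(0,1)$, let $r(b)\triangleq-\ln(1-b)$. This is the rate of a Gaussian test channel that captures a fraction $b$ of the energy of one coefficient. Its efficiency $b/r(b)$ decreases strictly from $1$ to $0$.

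If all sensors use this channel, the squared multiple correlation between one output and $i$ others is
$$
\kappa_i(b)\triangleq\frac{i\rho^2b^2}{1+(i-1)\rho b}. \tag{9}
$$
For $0\le\eta<1$, define
$$
\underline E(\eta)\triangleq\max_{b:\ b/r(b)\ge\eta}\frac{\sum_{i=1}^{M-1}\ln(1+\kappa_i(b))}{d\,r(b)},
\qquad
\overline E(\eta)\triangleq\max_{b:\ b/r(b)\ge\eta}\frac{-\sum_{i=1}^{M-1}\ln(1-\kappa_i(b))}{d\,r(b)}. \tag{10}
$$
The maxima exist because both ratios vanish as $b\to0$ and as $b\to1$. The second sum telescopes:
$$
-\sum_{i=1}^{M-1}\ln(1-\kappa_i)=M\ln(1+\gamma)-\ln(1+M\gamma),\qquad \gamma=\frac{\rho b}{1-\rho b}. \tag{11}
$$
Here $\gamma$ is the effective SNR of [1]. Our main result is the following.

**Theorem 2 (Reconstruction–localization tradeoff).** *Let $0\le\eta<1$.*

*(a) If $S\le1/\ln(M+5)$, then $E(\eta)\le\overline E(\eta)$. Moreover, for every $N$ and $K$, all encoders with $I(\mathbf x_m;W_m)\le K$ and $g_m\ge\eta K$ satisfy*
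$$
I(\mathbf p;W)\le d\,\overline E(\eta)\,K. \tag{12}
$$

*(b) Under (G), $E(\eta)\ge\underline E(\eta)$ for every $S>0$. Each positive $E<\underline E(\eta)$ is attained by codes with $K\le(\ln N)/E$ and error $N^{-1+o(1)}$.*

*(c) For every $S>0$,*
$$
\underline E(\eta)\ge\big(1-\min\{\rho,(M-1)\rho^2\}\big)\overline E(\eta)\ge\frac{\overline E(\eta)}{1+S}. \tag{13}
$$

*Proof:* See Appendix B for (a) and Appendix C for (b). For (c), convexity gives $-\ln(1-\kappa^2)\le-\kappa\ln(1-\kappa)$, which is equivalent to
$$
\ln(1+\kappa)\ge-(1-\kappa)\ln(1-\kappa). \tag{14}
$$
Now use $\kappa_i\le\min\{\rho b,\,i\rho^2b^2\}$. ∎

The SNR condition in (a) allows up to about $-3.4$ dB for four sensors and $-6.7$ dB for one hundred.

### B. Regimes in which the bounds meet

**Corollary 1.** *Assume (G) and $0\le\eta<1$.*

*(i) As $S\to0$ with $M$ fixed,*
$$
dE(\eta)\sim\binom M2S^2\max_{b/r(b)\ge\eta}\frac{b^2}{r(b)}.
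$$

*(ii) As $\eta\to1$ with $M$ and $S\le1/\ln(M+5)$ fixed, $dE(\eta)\sim M(M-1)\rho^2(1-\eta)$.*

*(iii) As $M\to\infty$ with $\eta$ and any $S>0$ fixed, $dE(\eta)\sim M\rho$.*

*(iv) For all parameters, $dE(\eta)\ge\frac1{17}M\rho\min\{1,(M-1)\rho(1-\eta)\}$. Thus (7) is tight within a factor $34$ whenever $S\le1$ or $(M-1)(1-\eta)\ge1$.*

*Proof:* Both sums in (10) are asymptotic to $\binom M2\rho^2b^2$ as $\rho b\to0$, which gives (i). It also gives (ii), because the largest feasible $b$ is asymptotic to $2(1-\eta)$.

For (iii), $\kappa_i\to\rho b$ as $i\to\infty$, and $\ln(1+\rho b)/r(b)\to\rho$ as $b\to0$. The upper bound is (7).

For (iv), take $b=(1-\eta)/2$. This is feasible because $b/r(b)\ge1-b$, and it satisfies $b/r(b)\ge0.72$. Put $\beta=\rho b\le1/2$. The derivative of (11) in $\beta$ is
$$
\frac{M(M-1)\beta}{(1-\beta)(1+(M-1)\beta)},
$$
so (11) is at least $M(M-1)\beta^2/[2(1+(M-1)\beta)]$. With $y=(M-1)\rho(1-\eta)$, inequality (14) now gives
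$$
d\underline E\ge0.18\,M\rho\,\frac y{2+y}\ge0.06\,M\rho\min\{1,y\}.\qquad\blacksquare
$$

The unconstrained maximum in (i) is about $0.407$. It is attained at $b\approx0.715$, where $b/r(b)\approx0.569$. In the low-SNR limit, the best exponent is therefore compatible with about $57\%$ of the RD-optimal distortion reduction. Beyond that point the exponent falls strictly, reaching zero at $100\%$.

*Remark 2:* Consider the two-band spectrum of [1], with $S_{\rm L}>S_{\rm H}$ and $f_{\rm L}/f_{\rm H}$ fixed. Its unconstrained exponent equals $E(0)$ for a flat spectrum with $S=S_{\rm L}/N_0$. In one direction, the sensors can ignore the high band. In the other, they can simulate it from flat data by adding private noise and rescaling. So the optimal exponent is available from the low band alone, which is the band that the band-selective scheme discards.

As an example, take $M=4$ and $S=0.1$. Evaluating (10) gives $0.0185<dE(0)<0.0188$, so each bit of position costs about $54$ bits per sensor. Strong data processing with the chain rule gives only $dE(0)\le\sum_i\kappa_i(1)\approx0.044$.

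At finite length, take $d=2$, $\varepsilon=R_0/1000$ and $P_e=0.05$. By (6) and (12), every code needs more than $950$ bits per sensor, whatever the bandwidth. By (8), the RD test channel with $N=10^6$ needs more than $21{,}000$.

## V. Discussion and Outlook

For wideband signals, the mismatch found in [1] applies to every code close to the RD bound, and it appears even when the spectrum is flat. Location information is limited by redundancy. Giving up any fixed fraction of the distortion reduction lowers the cost of finding the resolution cell from at least order $\sqrt{N\ln N}$ to order $\ln N$. Theorem 2 nearly determines the constant at low SNR.

We have not found $E(\eta)$ exactly for fixed $M$, $S$ and $\eta<1$. The gap in (10) comes from dependence among the magnitudes of the quantized coefficients. The converse counts this dependence, although it says nothing about delay. At high SNR with $1-\eta<1/(M-1)$, the bounds in (7) and Corollary 1(iv) differ by up to a factor $17(1+S)$. Nonperiodic windows, multipath and low-complexity encoders also remain to be treated.

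## Appendix A: Proof of the Redundancy Bound

The product of the marginal laws of the messages does not depend on $\mathbf p$. Hence $I(\mathbf p;W)$ is at most the average over $\mathbf p$ of the total correlation
$$
\mathcal T\triangleq D\Big(P_{W|\mathbf p}\,\Big\|\,\prod_mP_{W_m}\Big).
$$
Fix $\mathbf p$ and absorb the phase factors in (1) into the encoders. This changes neither $I(\mathbf x_m;W_m)$ nor $g_m$, and leaves $\mathbf x_m=\mathbf s+\mathbf n_m$. The messages are independent given $\mathbf s$, so
$$
\mathcal T=\sum_mI(W_m;\mathbf s)-I(W;\mathbf s). \tag{S1}
$$

We reveal each observation gradually along a Brownian path, as in stochastic proofs of Gaussian functional inequalities (e.g., [12]). For sensor $m$, let $(\mathbf y_t)_{0\le t\le1+S}$ have independent increments $\mathbf y_{t-u}-\mathbf y_t\sim\mathcal{CN}(\mathbf 0,u\mathbf I)$, with
$$
\mathbf y_{1+S}=\mathbf 0,\qquad\mathbf y_1=\mathbf s,\qquad\mathbf y_0=\mathbf x_m.
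$$
The part $t\ge1$ is common to all sensors. Dropping the sensor index where possible, define for $0<u<t$
$$
\boldsymbol\ell_t\triangleq\frac{\mathbb E[\mathbf x_m|W_m,\mathbf y_t]-\mathbf y_t}t,\qquad
f(t)\triangleq\mathbb E\|\boldsymbol\ell_t\|^2,\qquad
\sigma(t,u)\triangleq\mathbb E\big\|\mathbb E[\boldsymbol\ell_t|\mathbf y_t,\mathbf y_{t-u}]\big\|^2.
$$
Inner products below are the real ones on $\mathbb C^N$. The formula for the mean of a Brownian bridge gives
$$
\mathbb E[\mathbf y_{t-u}-\mathbf y_t\,|\,W_m,\mathbf y_t]=u\,\boldsymbol\ell_t. \tag{S2}
$$

**Lemma 1.** *For each sensor, the following hold.*

*(i) $I(W_m;\mathbf x_m)=\int_0^{1+S}f$, $\ I(W_m;\mathbf s)=\int_1^{1+S}f$, and $g_m=(1+S)f(1+S)$.*

*(ii) $\sigma(t,u)=\sum_{j\ge1}\sigma^{(j)}(t)\,u^j$, with all $\sigma^{(j)}(t)\ge0$.*

*(iii) For every real $\alpha$,*
$$
f(t-u)\ge2\alpha f(t)-\alpha^2\big(f(t)-\sigma(t,u)\big). \tag{S3}
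$$

*Proof:* (i) The vector $\mathbf y_t$ is equivalent to an observation of $\mathbf x_m$ in independent Gaussian noise of precision $1/t-1/(1+S)$. By the I-MMSE identity [13], the derivative of mutual information with respect to the precision of a complex Gaussian channel is the minimum mean-square error. Apply this to both terms of
$$
I(W_m;\mathbf y_t)=I(\mathbf x_m;\mathbf y_t)-I(\mathbf x_m;\mathbf y_t|W_m).
$$
The two errors differ by $t^2f(t)$, so $I(W_m;\mathbf y_t)=\int_t^{1+S}f$. As $t\to0$, this tends to $I(W_m;\mathbf x_m)$ by lower semicontinuity and data processing. The formula for $g_m$ is immediate.

(ii) Given $\mathbf y_t$, the vector $\mathbb E[\boldsymbol\ell_t|\mathbf y_t,\mathbf x_m]$ is a centered function of the Gaussian vector $\mathbf x_m-\mathbf y_t$. Expand it in Hermite polynomials. Conditioning on $\mathbf y_{t-u}-\mathbf y_t$ multiplies the energy in degree $j$ by $(u/t)^j$.

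(iii) Let $\mathbf e=\boldsymbol\ell_t-\mathbb E[\boldsymbol\ell_t|\mathbf y_t,\mathbf y_{t-u}]$, so that $\mathbb E\|\mathbf e\|^2=f(t)-\sigma(t,u)$. The Markov property, independence of increments and (S2) give, in turn,
$$
\mathbb E\langle\boldsymbol\ell_{t-u},\mathbf e\rangle
=\frac{\mathbb E\langle\mathbf x_m-\mathbf y_{t-u},\mathbf e\rangle}{t-u}
=\frac{\mathbb E\langle\mathbf x_m-\mathbf y_{t-u},\boldsymbol\ell_t\rangle}{t-u}=f(t).
$$
Now expand $\mathbb E\|\boldsymbol\ell_{t-u}-\alpha\mathbf e\|^2\ge0$. ∎

**Lemma 2.** *For every measurable $\nu:[0,S]\to[0,1]$,*
$$
\mathcal T\le\sum_m\int_0^S\Big[(1-\nu)^2f_m(1+v)+(M-1)\nu^2\sigma_m(1+v,v)\Big]dv. \tag{S4}
$$

*Proof:* Put $t=1+v$ and $\boldsymbol\ell^W_t=(\mathbb E[\mathbf s|W,\mathbf y_t]-\mathbf y_t)/v$. As in Lemma 1(i),
$$
I(W;\mathbf s)=\int_0^S\mathbb E\|\boldsymbol\ell^W_t\|^2\,dv.
$$
By (S2) with $u=v$, we have $\mathbb E\langle\boldsymbol\ell^W_t,\boldsymbol\ell_{m,t}\rangle=f_m(t)$. For $m\ne m'$, independence given $(\mathbf y_t,\mathbf s)$ yields
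$$
\mathbb E\langle\boldsymbol\ell_{m,t},\boldsymbol\ell_{m',t}\rangle\le\tfrac12\big(\sigma_m(t,v)+\sigma_{m'}(t,v)\big).
$$
Expanding $\mathbb E\|\boldsymbol\ell^W_t-\nu\sum_m\boldsymbol\ell_{m,t}\|^2\ge0$ therefore gives
$$
\mathbb E\|\boldsymbol\ell^W_t\|^2\ge\sum_m\big[(2\nu-\nu^2)f_m(t)-(M-1)\nu^2\sigma_m(t,v)\big].
$$
Substitute this into (S1). ∎

*Proof of Theorem 1:* Taking $\alpha=1$ in (S3) gives $f(t-u)\ge f(t)+\sigma(t,u)$, so $f$ is nonincreasing. Hence $\int_1^{1+S}f\le\rho K$, and (S4) with $\nu=0$ gives $\mathcal T\le M\rho K$.

Next let $t=1+v$. Monotonicity of $f$ and Lemma 1(ii) give
$$
K-g_m\ge\int_0^t\big(f(t-u)-f(t)\big)du\ge\int_v^{1+v}\sigma(t,u)\,du\ge\sigma(t,v)\int_v^{1+v}\frac uv\,du.
$$
Thus $\sigma_m(1+v,v)\le\frac{2v}{1+2v}(K-g_m)$. Also,
$$
\int_0^S\frac{2v}{1+2v}\,dv\le\int_0^S\Big(1-\frac1{(1+v)^2}\Big)dv=S\rho.
$$
Now (S4) with $\nu=1$ gives $\mathcal T\le M(M-1)S\rho\,\delta$. ∎

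## Appendix B: Proof of Theorem 2(a)

We use Lemmas 1 and 2 with parameters that make them equalities for a Gaussian test channel. Let $b$ attain $\overline E(\eta)$ in (10), and set $Q=(1+S)(1-b)/b$ and $q=1+Q$. For $v\in[0,S]$, write
$$
t=1+v,\qquad z=q+v=t+Q,\qquad\gamma=v/q.
$$
Define the following functions of $v$:
$$
\begin{aligned}
C&=\ln(1+\gamma)-\tfrac1M\ln(1+M\gamma), & Y&=\ln(z/Q),\\
U&=\frac{(M-1)\gamma^2}{1+M\gamma}-C, & V&=\frac tQ-Y,\\
\omega&=\frac{(M-1)v}{(q+Mv)^2}, & \Pi&=\frac{\gamma(1+M\gamma)}{1+\gamma}.
\end{aligned}
$$
At $v=S$ we have $Y=r(b)$ and, by (11), $MC/Y=d\overline E(\eta)$. Direct differentiation in $v$ gives
$$
C'=\frac{(M-1)v}{z(q+Mv)},\qquad
U'=\omega+\frac{U+C}z=\omega(1+\Pi),\qquad
V'=\frac{V+Y}z=\frac t{Qz}. \tag{S5}
$$

Our multipliers are $a\triangleq U/V\ge0$ and $\lambda\triangleq aY-C$. Both vanish at $v=0$, and (S5) implies
$$
a'Y+\frac az-\lambda'=C',\qquad a'V+\frac\lambda z=\omega. \tag{S6}
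$$

At fixed $v=S$, we also have $\partial_QC=-(U+C)/z$ and $\partial_QY=-(V+Y)/z$. Hence $\partial_Q(C/Y)=-V\lambda/(zY^2)$. Since $Q$ decreases with $b$, optimality of $b$ implies
$$
\lambda(S)=0,\qquad\text{or}\qquad\lambda(S)>0\ \text{ and }\ b/r(b)=\eta. \tag{S7}
$$

**Lemma 3.** *On $(0,S]$ we have $\lambda\ge0$. If $S\le1/\ln(M+5)$, we also have $a'V\ge\frac{3v}{2t}\,\omega$.*

*Proof:* Put $w=\ln(1+\gamma)$, and define
$$
\Lambda(w)=\frac{(M-1)\gamma}{1+M\gamma},\qquad\psi(w)=\frac{e^w-1}w.
$$
Then $C=\int_0^w\Lambda$ and $Y=w+\ln(q/Q)$. The inequality $\lambda\ge0$ is equivalent to
$$
\frac{(U+C)/C}{(V+Y)/Y}=\frac{w\Lambda(w)}{\int_0^w\Lambda}\cdot\frac{\psi(w)}{\psi(w+\ln(q/Q))}\ge1. \tag{S8}
$$
The second factor decreases in $w$, because $\psi(w)=\int_0^1e^{uw}du$ is log-convex.

For the first factor, note that
$$
\frac{w}{\Lambda}\frac{d\Lambda}{dw}=\frac{1+\gamma}{\psi(w)(1+M\gamma)}
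$$
decreases. So $\Lambda(uw)/\Lambda(w)$ increases in $w$ for each $u\in(0,1)$. Integrating over $u$ shows that the first factor also decreases. By (S7), inequality (S8) holds at $v=S$, and hence on all of $(0,S]$.

For the second claim, $V=\int_0^t\frac{u\,du}{Q(u+Q)}\ge tV'/2$, so
$$
a'V=U'-UV'/V\ge\omega(1+\Pi)-2U/t. \tag{S9}
$$
We bound the two parts of $U=\int_0^v\omega+\int_0^v\omega\Pi$.

Let $x=M\gamma$. The substitution $y=u(1+x)/(1+ux)$ and the inequality $1-y\ge(1-y^3)/3$ give
$$
\frac2{v\omega}\int_0^v\omega=2\int_0^1\frac{u(1+x)^2}{(1+ux)^2}\,du
=1+2\int_0^1\frac{xy^2\,dy}{1+x(1-y)}\le1+2\ln(1+x/3).
$$
By Cauchy–Schwarz, $(1+x/3)^2\le(1+M/9)(1+M\gamma^2)$. The right side is therefore at most $1+\ln(1+M/9)+M\gamma^2$.

Next, $\omega\Pi z/v$ increases in $v$. So the value of $\omega\Pi$ at $v'\le v$ is at most $(1+\gamma)v'/v$ times its value at $v$. This gives $2\int_0^v\omega\Pi\le v\omega\Pi(1+\gamma)$.

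Substituting both bounds into (S9),
$$
\frac{t\,a'V}{v\omega}\ge\frac1v-\ln\Big(1+\frac M9\Big)+\Pi\Big(\frac1v-\gamma\Big)-M\gamma^2.
$$
Since $M\ge3$, the hypothesis gives $\gamma\le v\le1/2$. Then $1/v-\gamma\ge1+\gamma$, so the last two terms have a nonnegative sum. Finally,
$$
1/v\ge\ln(M+5)\ge\tfrac32+\ln(1+M/9).\qquad\blacksquare
$$

*Proof of Theorem 2(a):* Fix a sensor. Put $h(t)=zf(t)$, $F(t)=\int_0^tf$, and
$$
\xi(t,u)\triangleq z^2\sigma(t,u)-u\,h(t)=\sum_{j\ge1}\xi_j(t)u^j.
$$
By Lemma 1(ii), $\xi_j\ge0$ for $j\ge2$. The coefficient $\xi_1$ may have either sign.

With $\nu=z/(q+Mv)$, the integrand in (S4) equals
$$
hC'+\omega\sum_{j\ge1}\xi_jv^{j-1}. \tag{S10}
$$
With $\alpha=z/(z-u)$, inequality (S3) becomes
$$
f(t-u)\ge\frac{h(t)}{z-u}+\frac{\xi(t,u)}{(z-u)^2}. \tag{S11}
$$

We use (S11) in two ways. Multiplying by $z-u$ and letting $u\to0$ gives $-h'\ge\xi_1/z$ wherever $h$ is differentiable. Integrating over $u\in(0,t)$ gives
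$$
F\ge hY+\sum_{j\ge1}\xi_jV_j,\qquad V_j\triangleq\int_0^t\frac{u^j\,du}{(z-u)^2},\qquad V_1=V.
$$

The density proportional to $u/(z-u)^2$ on $(0,t)$ has mean at least $2t/3$. Jensen's inequality therefore gives $V_j\ge V(2t/3)^{j-1}$. Since $v\le2t/3$, Lemma 3 yields $a'V_j\ge\omega v^{j-1}$ for all $j\ge2$.

Now let $\Phi(v)=a(v)F(t)-\lambda(v)h(t)$. Using $a'\ge0$, $\lambda\ge0$ and (S6), we obtain almost everywhere
$$
\begin{aligned}
\Phi'&=a'F+\frac{ah}z-\lambda'h-\lambda h'\\
&\ge hC'+\xi_1\Big(a'V+\frac\lambda z\Big)+\sum_{j\ge2}\xi_ja'V_j\\
&\ge hC'+\omega\sum_{j\ge1}\xi_jv^{j-1}.
\end{aligned}
$$
The last expression is (S10).

Because $f$ is nonincreasing and $\lambda\ge0$, any singular part of $d\Phi$ is nonnegative. Also $\Phi(0)=0$. The integral of (S10) is thus at most $\Phi(S)$.

At $v=S$ we have $F\le K$, $h=g_m/b$ and $a=(C+\lambda)/Y$. Summing over the sensors and using (S7),
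$$
\mathcal T\le d\,\overline E(\eta)K+\frac{\lambda(S)}b\sum_m(\eta K-g_m).
$$
This proves (12). Under (4), the last term is at most $o(K)$, so (6) gives $E(\eta)\le\overline E(\eta)$. ∎

## Appendix C: Proof of Theorem 2(b)

The sensors quantize $O(\ln N)$ randomly chosen frequencies, and the FC searches a grid. A wrong position need not produce uniformly random phase errors, because its delay errors may satisfy integer relations. We show that relations reduce the number of candidates at least as fast as they reduce the evidence against each one.

By continuity, it suffices to treat a fixed $b$ with $b/r(b)>\eta$. The test channel is
$$
u=\sqrt b\,\tilde x+\sqrt{1-b}\,w,\qquad \tilde x=x/\sqrt{1+S},
$$
with independent $w\sim\mathcal{CN}(0,1)$. At zero delays, the $M$ outputs have the circular Gaussian law $P$ with unit variances and pairwise correlations $\rho b$.

Let $\mathbb T$ be $(\mathbb R/\mathbb Z)^M$ modulo its diagonal, a torus of dimension $M-1$. For $\boldsymbol\theta\in\mathbb T$, let $P_{\boldsymbol\theta}$ be the law of $(e^{-\jmath2\pi\theta_m}u_m)_m$ under $P$. For a probability measure $\mu$ on $\mathbb T$, put
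$$
P_\mu=\int P_{\boldsymbol\theta}\,d\mu,\qquad\Delta(\mu)=D(P\|P_\mu).
$$
All the log-densities are bounded in magnitude by a fixed multiple of $1+\|\mathbf u\|^2$, so $\Delta$ is weakly continuous.

For a subtorus $H$, we write $P_H$ and $\Delta(H)$ when $\mu$ is its Haar measure. We let $H$ act on $\mathbb C^M$ through its preimage in $(\mathbb R/\mathbb Z)^M$. Set $\Delta_*=\Delta(\mathbb T)$.

**Lemma 4.** *(i) $\Delta_*\ge\sum_{i=1}^{M-1}\ln(1+\kappa_i)$.*

*(ii) If $\mu$ is invariant under a subtorus $H$, then $\Delta(\mu)\ge\Delta_*\dim H/(M-1)$.*

*Proof:* (i) Let $\Gamma=\mathcal{CN}(\mathbf 0,\mathbf I_M)$. The densities of $P_{\mathbb T}$ and $\Gamma$ depend only on magnitudes, so
$$
\Delta_*=D(P\|\Gamma)-D(P_{\mathbb T}\|\Gamma).
$$
The first term equals $-\sum_i\ln(1-\kappa_i)$. The second is the total correlation of the magnitudes, which is at most $\sum_iI(|u_{i+1}|;u_1,\dots,u_i)$.

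Let $\bar u_i$ be the sum $u_1+\dots+u_i$ normalized to unit variance. It has squared correlation $\kappa_i$ with $u_{i+1}$, and the $i$th term equals $I(|u_{i+1}|^2;|\bar u_i|^2)$. Relative to the product of its marginals, this pair has density $\sum_{j\ge0}\kappa_i^jL_j(x)L_j(y)$, where the $L_j$ are the orthonormal Laguerre polynomials [14]. This density has second moment $1/(1-\kappa_i^2)$. By Jensen's inequality the mutual information is at most $-\ln(1-\kappa_i^2)$, which proves (i).

(ii) Let $\mathsf h$ denote differential entropy. Invariance under $H$ gives
$$
\Delta(\mu)=\Delta(H)+D(P_H\|P_\mu),\qquad\Delta(H)=\mathsf h(P_H)-\mathsf h(P).
$$
It therefore suffices to bound $\Delta(H)$.

We first use the submodularity argument of Kaimanovich and Vershik [15]. Let $H,H'$ be subtori, and let $H_0$ be the identity component of $H\cap H'$. Rotate a sample from $P_{H_0}$ by a uniform element of $H$. The result carries $\Delta(H)-\Delta(H_0)$ nats about that element. After a further independent uniform rotation from $H'$, it carries $\Delta(H+H')-\Delta(H')$. Data processing gives
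$$
\Delta(H+H')+\Delta(H_0)\le\Delta(H)+\Delta(H'). \tag{S12}
$$

Next we use a slope argument of Harder–Narasimhan type. Let $\Delta_j$ be the infimum of $\Delta(H)$ over subtori of dimension $j$. Let $\vartheta=\min_{j\ge1}\Delta_j/j$, and let $j$ be the largest minimizer. Suppose $j<M-1$, and choose $H$ of dimension $j$ with $\Delta(H)\le\vartheta j+\epsilon$.

Permutations of the sensors act irreducibly on $\mathbb R^M/\mathbb R\mathbf 1$, so some permuted copy $H'$ differs from $H$. By symmetry, $\Delta(H')=\Delta(H)$. For some $i\ge1$, we have $\dim(H+H')=j+i$ and $\dim H_0=j-i$. Then (S12) gives
$$
\Delta(H+H')\le\vartheta(j+i)+2\epsilon.
$$
For small $\epsilon$ this contradicts the choice of $j$. Hence $j=M-1$ and $\vartheta=\Delta_*/(M-1)$. ∎

For $\boldsymbol\phi\in\mathbb T$, let $\mu_{N,\boldsymbol\phi}$ be the law of $l\boldsymbol\phi$, with $l$ uniform on $\{1,\dots,N\}$. The characters of $\mathbb T$ are the integer vectors $\mathbf a$ with zero sum. Writing $|\cdot|_{\mathbb Z}$ for distance to the nearest integer, a geometric sum gives
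$$
|\widehat\mu_{N,\boldsymbol\phi}(\mathbf a)|\le\frac1{2N|\mathbf a\cdot\boldsymbol\phi|_{\mathbb Z}}. \tag{S13}
$$
Call $\mathbf a$ an *$A$-relation* if $\|\mathbf a\|_\infty\le A$ and $|\mathbf a\cdot\boldsymbol\phi|_{\mathbb Z}\le A/N$. The *$A$-rank* of $\boldsymbol\phi$ is the dimension spanned by its $A$-relations.

**Lemma 5.** *For each $\epsilon>0$ there is an $A$ such that, for all $N$ and all $\boldsymbol\phi$ of $A$-rank $j$,*
$$
\Delta(\mu_{N,\boldsymbol\phi})\ge\Big(1-\frac j{M-1}\Big)\Delta_*-\epsilon.
$$

*Proof:* Otherwise there are counterexamples with $A\to\infty$, a common rank $j$, and a weak limit $\mu$. If $\widehat\mu(\mathbf a)\ne0$, then (S13) makes $\mathbf a$ an $A$-relation eventually. These characters therefore span at most $j$ dimensions. The measure $\mu$ is invariant under their annihilator, whose identity component has dimension at least $M-1-j$. Lemma 4(ii) and continuity of $\Delta$ give a contradiction. ∎

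Write $\boldsymbol\theta(\mathbf p)=(\tau_m(\mathbf p)/T)_m$.

**Lemma 6.** *Under (G), if $\mathbf A$ is a $j\times M$ matrix of rank $j\le d$, then the Jacobian of $\mathbf p\mapsto\mathbf A\boldsymbol\theta(\mathbf p)$ has rank $j$ almost everywhere.*

*Proof:* By adding rows, we may assume $j=d$. By the Cauchy–Binet formula, the Jacobian determinant is a constant multiple of
$$
\sum_{|I|=d}\det(\mathbf A_I)\,\det(\mathbf p-\mathbf p_i)_{i\in I}\,\prod_{i\in I}\|\mathbf p-\mathbf p_i\|^{-1}.
$$
For $d\ge2$, the polynomials $\|\mathbf p-\mathbf p_i\|^2$ are distinct irreducibles over $\mathbb R$. No nonempty product of them is a square. By Kummer theory [16, Ch. VI, §8], the products of their square roots are linearly independent over the rational functions.

Some $\det(\mathbf A_I)$ is nonzero, and affine independence makes every $\det(\mathbf p-\mathbf p_i)_{i\in I}$ a nonzero polynomial. The sum is thus a nonzero analytic function on the connected set $\mathbb R^d\setminus\{\mathbf p_1,\dots,\mathbf p_M\}$. Its zero set has measure zero. ∎

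*Proof of Theorem 2(b):* The covariance of $P_\mu$ differs from that of $P$ whenever $|\widehat\mu(\mathbf e_m-\mathbf e_{m'})|\le1/2$ for some pair of sensors, where $\mathbf e_m$ is the $m$th standard basis vector. By compactness, $\Delta(\mu)\ge\Delta_0>0$ for all such $\mu$.

Fix $0<\epsilon<\min\{\Delta_0/2,\Delta_*/(4d)\}$, take $A\ge1$ from Lemma 5, and put
$$
L=\Big\lceil\frac{d\ln N}{\Delta_*-4d\epsilon}\Big\rceil,\qquad K=L\,(r(b)+2\epsilon). \tag{S14}
$$

*Encoding.* Draw frequencies $l_1,\dots,l_L$ independently and uniformly from $\{1,\dots,N\}$, common to all sensors. Each sensor simulates the test channel on these coefficients by rejection sampling (cf. [17]).

Specifically, it scans its own list of $\lfloor e^K\rfloor$ independent $\mathcal{CN}(\mathbf 0,\mathbf I_L)$ words. It accepts a word with probability $\min\{1,e^{\imath-L(r(b)+\epsilon)}\}$, where $\imath$ is the information density of the test channel. It sends the index of the first accepted word, or index $1$ if there is none.

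An accepted word has density proportional to the test-channel density truncated at $e^{L(r(b)+\epsilon)}$ times the standard Gaussian density. By the law of large numbers, the mass of this truncated density tends to one in probability. Each trial succeeds with probability $e^{-L(r(b)+\epsilon)}$ times that mass, so some word is accepted with probability tending to one. Frequencies repeat with probability at most $L^2/N$.

Hence, up to $o(1)$ in total variation uniformly in $\mathbf p$, the FC holds independent pairs $(l_i,\mathbf u_i)$ with $\mathbf u_i\sim P_{l_i\boldsymbol\theta(\mathbf p)}$.

*Decoding.* By the Donsker–Varadhan formula, continuity of $\Delta$ and compactness, there is a finite family $\mathcal F$ of bounded continuous functions such that
$$
\max_{\varphi\in\mathcal F}\big\{\mathbb E_P\varphi-\ln\mathbb E_{P_\mu}e^\varphi\big\}\ge\Delta(\mu)-\epsilon\qquad\text{for all }\mu.
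$$

Consider the finitely many integer matrices of full row rank at most $d$ with entries bounded by $A$. By Lemma 6, there is a compact $\mathcal P'\subset\mathcal P$, of probability as close to one as we wish, on which all their Jacobians have full rank. The candidates are the points of a maximal $(\epsilon'/N)$-separated subset of $\mathcal P'$.

To test a candidate $\mathbf p'$, the FC undoes the rotation $l_i\boldsymbol\theta(\mathbf p')$ in each $\mathbf u_i$. It accepts if the empirical mean of every $\varphi\in\mathcal F$ is at least $\mathbb E_P\varphi-\epsilon$. It outputs any accepted candidate.

*Error probability.* Fix $\mathbf p\in\mathcal P'$, and let $\boldsymbol\phi=\boldsymbol\theta(\mathbf p)-\boldsymbol\theta(\mathbf p')$. The derotated vectors are independent with law $P_{\mu_{N,\boldsymbol\phi}}$.

For the candidate nearest to $\mathbf p$, the measure $\mu_{N,\boldsymbol\phi}$ is supported within $O(\epsilon')$ of zero. For a small enough constant $\epsilon'$, that candidate is accepted with probability tending to one. For any candidate, Chernoff's bound gives
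$$
\mathbb P(\mathbf p'\text{ is accepted})\le\exp\{-L(\Delta(\mu_{N,\boldsymbol\phi})-2\epsilon)\}. \tag{S15}
$$

For $j\le d$, only $O(N^{d-j})$ candidates satisfy $j$ independent $A$-relations. Indeed, there are finitely many choices of relations. Each confines $\mathbf A\boldsymbol\theta(\mathbf p')$ to a bounded number of boxes of side $2A/N$, and this map is a submersion near the compact set $\mathcal P'$.

Suppose first that the $A$-rank is $j<d$. Since $M-1\ge d$, Lemma 5 gives
$$
\Delta(\mu_{N,\boldsymbol\phi})-2\epsilon\ge(1-j/d)(\Delta_*-3d\epsilon).
$$
By (S14) and (S15), the union bound over all such candidates tends to zero.

Only $O(1)$ candidates have $A$-rank at least $d$. If one of them has $|\phi_m-\phi_{m'}|_{\mathbb Z}\ge1/N$ for some pair, then (S13) gives $\Delta(\mu_{N,\boldsymbol\phi})\ge\Delta_0$. By (S15), it too is rejected with probability tending to one.

Thus, with probability tending to one, the output has every delay difference correct to within $T/N$. The bound $T/4$ in (G) excludes wraparound. The map to delay differences is injective with full-rank Jacobian on the compact set $\mathcal P'$, so its inverse there is Lipschitz. Hence $\|\widehat{\mathbf p}-\mathbf p\|=O(1/N)$. Letting $\mathbb P(\mathcal P')\to1$ slowly gives error $N^{-1+o(1)}$ with probability tending to one.

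*Reconstruction.* With probability tending to one, each sensor's selected coefficients $\tilde{\mathbf x}$ and its word $\mathbf u$ satisfy
$$
\|\tilde{\mathbf x}-\sqrt b\,\mathbf u\|^2\le L(1-b+\epsilon),\qquad\|\mathbf u\|^2\le2L.
$$
Fix distinct frequencies and lists for which these events and correct localization all have probability tending to one. Reconstruct $\tilde{\mathbf x}$ as $\sqrt b\,\mathbf u$ if $\|\mathbf u\|^2\le2L$, and as zero otherwise. By Cauchy–Schwarz, the exceptional event adds $o(L)$ to the mean-square error. Therefore $g_m\ge L(b-\epsilon)-o(L)$.

For small $\epsilon$, this gives $\liminf g_m/K\ge\eta$. Finally,
$$
\frac{\ln N}K\to\frac{\Delta_*-4d\epsilon}{d\,(r(b)+2\epsilon)}.
$$
Letting $\epsilon\to0$ and applying Lemma 4(i) completes the proof. ∎
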